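# Rank reversals under logistic Sloth: a superlinear lower bound, and a polynomial upper bound for comparable slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Sloth scaling law, two model families compared at equal scale keep their order on each benchmark, so one model per family settles the comparison at every scale. Leaderboards, however, rank models by an average over benchmarks. We study how much of this guarantee survives averaging, for $J$ benchmarks with the logistic link, as model size grows at a fixed token count. We construct two-skill laws in which the lead changes $\Omega(J\alpha(J))$ times, where $\alpha$ is the inverse Ackermann function. This exceeds every constant multiple of the parameter count. Conversely, if the nonzero benchmark slopes are within a factor $\kappa$ of each other in absolute value, the lead changes $O(\kappa J^3\log^2(\kappa J))$ times. The best earlier bound we know of is exponential in $J$. Under the same slope condition, both bounds apply to the zeros of one-input, one-hidden-layer logistic networks, and to the number of arbitrarily placed model sizes needed to identify a scaling curve from noiseless averages. For reversals with a fixed relative margin, the worst case is $\Theta(J)$, with no condition on the slopes.

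## 1 Introduction

Sloth (Maia Polo et al., 2025) explains the benchmark scores of large language models (LLMs) through a few latent skills. All families share the way skills respond to compute, and they differ only in an efficiency vector. Two properties follow. The order of two families on a benchmark does not depend on the scale at which they are compared. Also, with a fixed link and fixed asymptotes, the authors prove that any full-rank design identifies the parameters up to a linear change of skills.

Both properties concern individual benchmarks, whereas decisions often rest on averages. A leaderboard averages benchmarks, and the pass@1 predictor in Section 4.5 of the Sloth paper averages one logistic curve per question. We ask how far the two properties extend to such averages. Throughout, the link is logistic and size grows at a fixed token count, unless we say otherwise. Our contributions are:

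- **A superlinear lower bound.** Two skills, positive loadings and almost equal benchmark slopes allow $\Omega(J\alpha(J))$ changes of lead (Theorem 1). Exactly equal slopes allow at most $2J-2$.
- **A polynomial upper bound.** A nonzero sum of a constant and $m$ logistic units, with slopes within a factor $\kappa$, has $O(\kappa m^3\log^2(\kappa m))$ real zeros. Its coefficients and midpoints are unrestricted (Theorem 2).
- **Consequences for identification and ranking.** These results bound how many arbitrarily placed sizes determine a noiseless average curve (Corollary 3). If only reversals with a fixed relative margin count, the worst case is $\Theta(J)$ for arbitrary slopes (Theorem 4).

### 1.1 Related work

**Scaling laws with latent skills:** Ruan et al. (2024) relate low-dimensional capabilities to compute. Cai et al. (2025) prove consistency and asymptotic normality for a random-effects relative of Sloth. Truong et al. (2026) and Hawkins and Blankevoort (2026) fit item-response scaling laws, in which a benchmark score is itself an average of logistic curves. These works concern fitting and prediction. We study what averages of the resulting curves can do.

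**Zeros of logistic networks:** Sussmann (1992) shows that the whole input-output map determines a minimal one-hidden-layer network. Sontag (2002) shows that $2r+1$ generic experiments distinguish the members of an analytic family with $r$ parameters. Neither result bounds the worst-case number of zeros. Fewnomial theory (Khovanskii, 1991) gives bounds that are at least exponential in the number of units. Bianchini and Scarselli (2014) obtain polynomial topological bounds for shallow arctangent networks, but their bound for the hyperbolic tangent is exponential. The real $\tau$-conjecture (Koiran, 2011) would imply a polynomial bound on sign changes, and Briquel and Bürgisser (2020) prove an average-case version of that conjecture. We know of no earlier superlinear example for shallow logistic networks, and no worst-case polynomial bound for comparable real slopes.

**Tools we borrow:** The lower bound rests on the segment envelopes of Wiernik and Sharir (1988) and the dominant-term idea familiar from Viro's patchworking. The upper bound uses Turán's power-sum viewpoint, together with interpolation and Jensen's formula in the manner of Tijdeman (1971). The leading-monomial estimate for Schur polynomials is used similarly by Khare and Tao (2021). The margin bound combines the Gumbel-max identity (Yellott, 1977) with Davenport–Schinzel sequences.

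## 2 Scaling laws for leaderboard averages

### 2.1 Problem statement

Let $\sigma(y)=1/(1+e^{-y})$. In the basic version of Sloth, a model of family $i$ with $s$ parameters and $t$ training tokens has score

$$\mu_{ij}=\gamma_j+(1-\gamma_j)\sigma(\eta_{ij})$$

on benchmark $j\le J$, where $\gamma_j\in[0,1)$ and

$$\eta_i=\Lambda\theta_i+b,\qquad \theta_{ik}=\alpha_{ik}+\beta_k^\top(\log s,\ \log t,\ \log s\log t),\quad k\le d .$$

The efficiencies $\alpha_{ik}$ are unrelated to the inverse Ackermann function $\alpha(\cdot)$. The leaderboard score is $\sum_j\omega_j\mu_{ij}$, with fixed weights $\omega_j>0$.

A *size sweep* fixes $t$ and varies $z=\log s$ over the real line. Along it, $\eta_{ij}=w_jz+a_{ij}$, and the slope $w_j$ is the same for all families. The *slope ratio* is $\max|w_j|/\min|w_j|$, taken over the nonzero slopes.

With $c_j=\omega_j(1-\gamma_j)$, the lead of family $A$ over family $B$ is

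$$\Delta(z)=\sum_{j=1}^J\Delta_j(z),\qquad \Delta_j=c_j\big[\sigma(\eta_{Aj})-\sigma(\eta_{Bj})\big].\tag{1}$$

There are $N$ *reversals* if $\Delta$ takes strictly alternating signs at some points $z_0<\dots<z_N$. We write $c,C$ for positive absolute constants.

Each $\Delta_j$ has constant sign, so one skill with positive loadings produces no reversal. Two skills can produce one. Take $\theta_A=(z+1,z)$ and $\theta_B=(z,z+1)$, and average the benchmarks $\sigma(\theta_1)$ and $\sigma(\theta_2-3)$. Then $A$ leads by about ten percentage points at $z=-0.5$ and trails by as much at $z=2.5$.

### 2.2 Previous approaches to counting reversals

**Clearing denominators.** Multiplying (1) by $\prod_j(1+e^{\eta_{Aj}})(1+e^{\eta_{Bj}})$ gives a sum of at most $3^J$ real exponentials. By Descartes' rule there are fewer than $3^J$ reversals.

**Equal slopes.** If every $w_j$ equals $w$, the same product is $e^{wz}$ times a polynomial of degree at most $2J-2$ in $e^{wz}$. There are then at most $2J-2$ reversals.

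**Other links.** With a probit link, $\Delta'$ is a combination of at most $2J$ Gaussian densities. It has at most $4J-2$ sign changes (Kalai et al., 2010), so there are fewer than $4J$ reversals for any slopes. With unrestricted monotone links there is no bound, even for $J=2$: add a small, rapidly oscillating perturbation to one of two benchmarks whose contributions cancel.

The equal-slope and probit cases suggest a linear bound for the logistic link. So does the fact that $\Delta$ has only $3J$ free parameters.

## 3 Counting reversals under Sloth

### 3.1 A lower bound

No linear bound holds.

**Theorem 1.** *Let $J$ be sufficiently large. Fix any $\kappa>1$, weights $\omega_j>0$, asymptotes $\gamma_j\in[0,1)$ and token count. There is a logistic Sloth law with $d=2$, positive loadings, positive slopes and slope ratio at most $\kappa$, in which two families have at least $cJ\alpha(J)$ reversals along the size sweep.*

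The construction pairs benchmarks so that their leading exponential tails cancel. On a logarithmic scale, after removing a common trend, each pair then contributes a line segment with arbitrary endpoints. The highest segment decides the sign of the lead, and the highest of $n$ segments can change $\Omega(n\alpha(n))$ times. Appendix A gives the proof.

### 3.2 An upper bound

**Theorem 2.** *Let $m\ge2$, and let*

$$f(z)=c_0+\sum_{j=1}^m c_j\,\sigma\big(w_j(z-\xi_j)\big),\qquad 1\le|w_j|\le\kappa,$$

*with arbitrary real $c_j$ and $\xi_j$. If $f\not\equiv0$, then $f$ has at most $C\kappa m^3\log^2(\kappa m)$ real zeros, counted with multiplicity. Hence a logistic Sloth law with $J\ge2$ benchmarks, any number of skills and slope ratio at most $\kappa$ has $O(\kappa J^3\log^2(\kappa J))$ reversals along a size sweep.*

Away from its midpoint, a logistic unit is a series of exponentials whose frequencies are multiples of its slope. Truncating these series is not immediately safe, because the leading terms of different units can cancel exactly, as in Theorem 1. We show that certain terms of prime index $O(m\log m)$ are isolated from the rest, and that they control all sufficiently late terms. Appendix B gives the proof.

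For positive integer slopes, the numerator of $f$ is a sum of $m+1$ products of binomials in $e^z$. Theorem 2 gives the bound predicted by the real $\tau$-conjecture for the positive roots of these polynomials when $\kappa$ is polynomial in $m$, however large their degrees are.

## 4 Leaderboard averages in practice

### 4.1 Identifying a curve from its averages

Along a sweep, any two sizes determine the curve of a single benchmark. Suppose that only the noiseless average is reported. Fix $\omega$ and $\gamma$, and consider the average curves with $w_j\in[1,\kappa]$ and arbitrary intercepts. Let $n(J,\kappa)$ be the least $n$ such that the values at *any* $n$ distinct sizes determine the curve.

**Corollary 3.** *For $\kappa>1$ and sufficiently large $J$,*

$$cJ\alpha(J)\le n(J,\kappa)\le C\kappa J^3\log^2(\kappa J).$$

*Proof.* For the upper bound, apply Theorem 2 to the difference of two curves. For the lower bound, rescale $z$ in Theorem 1 so that the smallest slope is $1$. The two curves are distinct and agree at a point between each pair of consecutive sign alternations. ∎

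The curves have $2J$ parameters, so $4J+1$ generic sizes suffice (Sontag, 2002). Thus an identification guarantee for every design needs more models than one for generic designs, by a factor that is unbounded in $J$.

### 4.2 Reversals with a margin

If some $\Delta_j$ is nonzero, define the *relative lead* $L=\Delta/\sum_j|\Delta_j|\in[-1,1]$. Call reversals *$\varepsilon$-decisive* if $|L(z_k)|\ge\varepsilon$ at every alternation point. Such reversals survive any relative change of less than $\varepsilon$ in the benchmark weights.

**Theorem 4.** *Let $0<\varepsilon<1$, and consider logistic Sloth with arbitrary slopes and any number of skills.*

1. *Along a size sweep, the number of $\varepsilon$-decisive reversals is at most $C\min\{J/\varepsilon,\ J^2\log(2/\varepsilon)\}$. Some two-skill law has $J-1$ of them.*
2. *Along a line segment in the $(\log s,\log t)$ plane on which every $\eta_{ij}$ is monotone, their number is at most $CJ\alpha(J)/\varepsilon$.*

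Part 2 includes monotone scaling at a fixed token-to-parameter ratio, where the interaction term makes $\eta_{ij}$ quadratic. Appendix C gives the proof.

## 5 Conclusion

The scale-independent ranking that Sloth gives on each benchmark does not extend to averages. Along a size sweep with the logistic link, the number of reversals can exceed every constant multiple of the parameter count. It is nevertheless polynomial for comparable slopes, and linear when a fixed relative margin is required.

**Limitations.** Theorems 1 and 2 do not match, and we have not removed the dependence on $\kappa$ from Theorem 2. That theorem also needs predictors that are linear along the path. The example in Theorem 1 has very small leads and a very wide range of logits, and $\alpha(J)$ grows extremely slowly. It limits what can be proved about the model and is not a prediction about present leaderboards. All results concern noiseless curves.

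## A Proof of the lower bound

We use the theorem of Wiernik and Sharir (1988) in the following form. For every large $n$ there are affine functions $\ell_i(z)=p_iz+q_i$ on intervals $[l_i,r_i]$, $i\le n$, and points $z_0<\dots<z_N$ with $N\ge cn\alpha(n)$, such that:

- no $z_k$ is an endpoint of an interval;
- among the functions defined at $z_k$, a unique one, $\ell_{i_k}$, is largest;
- $i_k\ne i_{k+1}$ for all $k<N$.

Take $n=\lfloor J/2\rfloor$. Under independent uniform signs $s_i\in\{\pm1\}$, the expected number of $k$ with $s_{i_k}\ne s_{i_{k+1}}$ is $N/2$. Fix signs that achieve at least this number.

**From segments to logistic units.** For large $T$, put $v_i=T^2+Tp_i$ and

$$H_i(z)=e^{Tq_i}\Big[e^{v_ir_i}\sigma'\big(v_i(z-r_i)\big)-e^{v_il_i}\sigma'\big(v_i(z-l_i)\big)\Big].$$

Since $\sigma'(y)=e^y/(1+e^y)^2$,

$$H_i(z)=e^{T^2z+T(p_iz+q_i)}\Big[\big(1+e^{v_i(z-r_i)}\big)^{-2}-\big(1+e^{v_i(z-l_i)}\big)^{-2}\Big].$$

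As $T\to\infty$, the bracket tends to $1$ for $z\in(l_i,r_i)$. For fixed $z\notin[l_i,r_i]$, it is $O(e^{-\delta T^2})$ for some $\delta>0$, which dominates any factor $e^{O(T)}$. Therefore, for every $k$,

$$e^{-T^2z_k-T\ell_{i_k}(z_k)}\sum_i s_iH_i(z_k)\longrightarrow s_{i_k}.$$

Fix $T$ so large that the sum has sign $s_{i_k}$ at every $z_k$, all $v_i$ are positive, and $\max v_i/\min v_i\le\kappa$. Listing the units, with one zero coefficient if $J$ is odd, gives a function

$$H(z)=\sum_{j=1}^J e_j\,\sigma'(w_jz+a_j)$$

with at least $N/2$ sign changes and positive slopes of ratio at most $\kappa$.

**From logistic units to Sloth.** Choose $\rho>0$ with $\rho|e_j|/c_j<w_j$ for all $j$. Set

$$\beta_1=\beta_2=(1,1,0),\qquad \alpha_A=(\tau,-\tau),\qquad \alpha_B=(-\tau,\tau),$$

$$\Lambda_{j\cdot}=\tfrac12\big(w_j+\rho e_j/c_j,\ w_j-\rho e_j/c_j\big),\qquad b_j=a_j-w_j\log t.$$

The loadings are positive, and the predictors of $A$ and $B$ are $w_jz+a_j\pm\tau\rho e_j/c_j$. Hence $\Delta/(2\tau\rho)\to H$ pointwise as $\tau\downarrow0$. For small $\tau$, the lead $\Delta$ has the sign of $H$ at every $z_k$. This gives at least $N/2\ge cJ\alpha(J)$ reversals and proves Theorem 1. ∎

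## B Proof of the upper bound

Using $\sigma(-y)=1-\sigma(y)$, assume $w_j\in[1,\kappa]$. By the prime number theorem, there is an integer $P$ with $m\le P\le Cm\log m$ such that $[P,3P/2]$ contains at least $m$ primes. Define

$$\ell=\log(\kappa m),\qquad \delta=\frac1{16mP^2},\qquad r=\frac1{30\kappa mP},\qquad M=2mP,\qquad W=3\kappa P,$$

$$E=M^2\big(3(W+M/r)/\delta\big)^M,\qquad D=C_0\,m\ell .$$

Then $\log E\le CmP\ell$, with $C$ independent of $C_0$. We take $C_0$ to be a sufficiently large absolute constant, so that $PD$ exceeds any required constant multiple of $\log E$.

Given a real base point $x$, write $\|g\|_R=\sup_{|z-x|\le R}|g(z)|$, where $z$ ranges over complex numbers.

### B.1 Three lemmas

Sort the numbers $\log w_j$ and cut the list at every gap larger than $\delta$. This partitions the units into *blocks*. Within a block, the logarithms differ by at most $m\delta$.

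Call a prime $p\in[P,3P/2]$ *good* for a block $B$ if

$$|\log(nw_i)-\log(pw_j)|\ge\delta\tag{2}$$

for all $j\in B$, all $i\le m$ and all $1\le n<2P$, except when both $i\in B$ and $n=p$. As these frequencies are at least $1$, (2) implies $|nw_i-pw_j|\ge\delta$.

**Lemma B.1.** *Every block $B$ has at least $|B|$ good primes.*

*Proof.* If $i\notin B$ and $n=p$, then (2) holds by the definition of blocks. If $i\in B$ and $n\ne p$, its left side is at least $1/(2P)-m\delta\ge\delta$. So a violation requires $n\neq p$ and an index $i$ in another block.

Suppose one other block causes violations for two distinct primes $p,p'$, with multipliers $n,n'$. Then

$$\Big|\log\frac{np'}{n'p}\Big|<(2m+2)\delta\le\frac1{4P^2}.$$

The positive integers $np'$ and $n'p$ are less than $3P^2$, so they must be equal. Hence $p$ divides $n$. Since $n<2P\le2p$, this forces $n=p$, a contradiction.

Each of the at most $m-|B|$ other blocks therefore excludes at most one prime. ∎

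The next lemma shows that $q$ power sums of $q$ nearly positive numbers control all later power sums. The exponents need not be consecutive.

**Lemma B.2.** *Let $p_1>\dots>p_q$ be positive integers. Let $u_1,\dots,u_q$ be nonzero complex numbers with $|u_j|\le\rho\le1$ and $|\arg u_j|\le1/(qp_1)$. For arbitrary coefficients $a_j$, put $h_n=\sum_ja_ju_j^n$. Then, for $n>p_1$,*

$$|h_n|\le2q\,n^{q^2}\rho^{\,n-p_1}\max_k|h_{p_k}|.$$

*Proof.* By continuity, assume the $u_j$ are distinct. For integers $e_1>\dots>e_q\ge1$, the determinant $\det(u_j^{e_i})$ equals the Vandermonde determinant times the Schur polynomial $s_\lambda(u)$, where $\lambda_i=e_i-(q-i)$.

We use the following standard facts (Macdonald, 1995, Chapter I). The polynomial $s_\lambda$ has nonnegative coefficients and contains $u^\lambda$ with coefficient $1$. All its exponent vectors are majorized by $\lambda$. Finally,

$$s_\lambda(1,\dots,1)=\prod_{i<k}\frac{e_i-e_k}{k-i}\le e_1^{q^2}.$$

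Thus, if $v_1\ge\dots\ge v_q$ are the sorted moduli of the $u_j$,

$$v^\lambda\le s_\lambda(v)\le e_1^{q^2}v^\lambda .$$

Let $\mu$ correspond to $(p_1,\dots,p_q)$. The degree of $s_\mu$ is at most $qp_1$, so each of its monomials has argument in $[-1,1]$ at $u$. Hence

$$|s_\mu(u)|\ge\cos(1)\,s_\mu(v)\ge v^\mu/2.$$

By Cramer's rule, there are numbers $y_k$ with $u_j^n=\sum_ky_ku_j^{p_k}$ for all $j$. They satisfy $|y_k|=|s_\lambda(u)/s_\mu(u)|$, where $\lambda$ corresponds to replacing $p_k$ by $n$ and sorting. Since $n>p_1$, we have $\lambda_i\ge\mu_i$ for all $i$, and $\sum_i(\lambda_i-\mu_i)=n-p_k$. Therefore

$$|y_k|\le2n^{q^2}v^{\lambda-\mu}\le2n^{q^2}\rho^{\,n-p_1}.$$

The claim follows from $h_n=\sum_ky_kh_{p_k}$. ∎

**Lemma B.3.** *Let $g(z)=\sum_{\lambda\in S}a_\lambda e^{\lambda z}$, where $S\subset[-W,W]$ and $|S|\le M$. Suppose $S_0\subseteq S$ has distance at least $\delta$ from $S\setminus S_0$; the case $S_0=S$ is allowed. Let $g_0$ be the sum restricted to $S_0$. Then, for every $R>0$,*

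$$\|g_0\|_R\le Ee^{2WR}\|g\|_r .$$

*Proof.* Fix $\zeta$ with $|\zeta|\le R$. On the open $\delta/2$-neighborhood of $S$ in $\mathbb C$, define a holomorphic function $\chi$ by setting $\chi(\lambda)=e^{\lambda\zeta}$ near $S_0$ and $\chi=0$ near $S\setminus S_0$.

Enumerate $S$ as $\lambda_1,\lambda_2,\dots$, and write the Newton interpolant of $\chi$ on $S$ as

$$Q(\lambda)=\sum_{0\le k<|S|}d_k\prod_{i\le k}(\lambda-\lambda_i).$$

Then $g_0(x+\zeta)=(Q(\partial)g)(x)$.

Let $\Gamma$ be the boundary of the union of the discs of radius $\delta/3$ about the points of $S$. Its length is at most $2\pi M\delta/3$, so

$$|d_k|=\Big|\frac1{2\pi i}\oint_\Gamma\frac{\chi(\lambda)\,d\lambda}{\prod_{j\le k+1}(\lambda-\lambda_j)}\Big|\le M(3/\delta)^ke^{2WR}.$$

Cauchy's estimate gives $|g^{(l)}(x)|\le(M/r)^l\|g\|_r$ for $l<M$. Hence

$$\Big|\Big(\prod_{i\le k}(\partial-\lambda_i)\,g\Big)(x)\Big|\le(W+M/r)^k\|g\|_r.$$

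Summing over $k$ proves the lemma. ∎

### B.2 Truncation away from the midpoints

Call a real point $x$ *far* if $|x-\xi_j|\ge D$ for all $j$. Fix a far base point $x$. Define

$$u_j(z)=\begin{cases}e^{-w_j(z-\xi_j)},&\xi_j<x,\\ e^{w_j(z-\xi_j)},&\xi_j>x.\end{cases}$$

For suitable real coefficients,

$$f=a_0+\sum_ja_j\frac{u_j}{1+u_j}.$$

Split each block into at most two *groups*, according to the side of $x$ on which $\xi_j$ lies. For a group $G$, let $h_{G,n}=\sum_{j\in G}a_ju_j^n$. Define the truncation

$$g=a_0+\sum_G\sum_{1\le n<2P}(-1)^{n-1}h_{G,n}.$$

This is an exponential sum with at most $M$ frequencies, all in $[-W,W]$. It depends only on the connected component of the far set containing $x$.

By Lemma B.1, we can choose for each group $G$ a set $\mathcal P_G$ of $|G|$ primes that are good for its block. Put

$$A=\max_G\max_{p\in\mathcal P_G}\|h_{G,p}\|_{18r}.$$

For $p\in\mathcal P_G$, the frequencies of $h_{G,p}$ have distance at least $\delta$ from those of all other terms of $g$. This follows from (2) for frequencies of the same sign, and is immediate for the others. Since $18rW\le1$, Lemma B.3 gives

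$$A\le8E\|g\|_r,\qquad \|g\|_{18r}\le8E\|g\|_r .\tag{3}$$

On the disc $|z-x|\le18r$, we have $|u_j|\le e^{-D/2}$ and $|\arg u_j|\le18r\kappa<2/(3mP)$. Thus Lemma B.2 applies to each group. For $n\ge2P$ we have $n-3P/2\ge n/4$, so

$$\|h_{G,n}\|_{18r}\le2m\,n^{m^2}e^{-nD/8}A.$$

Because $(\log n)/n$ is decreasing in this range and $P\ge m$, we have $m^2\log n\le Cnm\ell$. For large $C_0$, the right side above is therefore at most $2me^{-nD/10}A$. Summing over $n$ and the at most $m$ groups, and using (3), we obtain

$$\|f-g\|_{18r}\le\sum_G\sum_{n\ge2P}\|h_{G,n}\|_{18r}\le8Ee^{-PD/8}\|g\|_r\le\tfrac12\|g\|_r.\tag{4}$$

In particular $g\not\equiv0$, since $f\not\equiv0$. Fix $z_*$ with $|z_*-x|\le r$ and $|g(z_*)|=\|g\|_r$.

### B.3 Counting the far zeros

We use two classical results.

- **Minimum modulus** (Levin, 1980, Chapter I, Theorem 11). Suppose $\phi$ is holomorphic and $|\phi|\le K|\phi(z_*)|$ on $|z-z_*|\le2eR$, with $\phi(z_*)\ne0$. Then $|\phi|\ge K^{-C}|\phi(z_*)|$ on $|z-z_*|\le R$, outside discs whose radii sum to at most $R/12$.
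- **Zeros in a strip** (Pólya and Szegő, 1972, Part III, Problem 206.2). A nonzero exponential sum with at most $M$ frequencies in $[-W,W]$ has at most $M-1+WH/\pi$ zeros, with multiplicity, in a horizontal strip of height $H$.

Apply the first result to $g$ with $R=3r$. By (3), we may take $K=8E$. The exceptional discs have total diameter at most $r/2$, so some circle about $x$ with radius in $(r,2r)$ avoids them. On this circle,

$$|g|\ge(8E)^{-C}\|g\|_r>|f-g|,$$

by (4) and the choice of $C_0$. By Rouché's theorem, $f$ and $g$ have equally many zeros inside the circle.

In one component of the far set, choose base points spaced $r$ apart so that every point of the component is within $r$ of one of them. The resulting discs cover the component, lie in the strip $|\operatorname{Im}z|<2r$, and overlap at most five times. The function $g$ is the same for all of them. By the strip bound, $f$ has at most $CM$ zeros in the component.

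There are at most $m+1$ components, so there are $O(m^2P)$ far zeros.

### B.4 Counting the remaining zeros

The complement of the far set consists of at most $m$ open intervals, of total length at most $2mD$. Take one of them, with length $R\ge2D$. Its left endpoint $x$ is far, and we use it as the base point in B.2.

The function $F=f\prod_j(1+u_j)$ is entire and has the same real zeros as $f$. We bound its growth using the meromorphic identity

$$f-g=-\sum_G\sum_{j\in G}a_j\frac{u_j^{2P}}{1+u_j}.$$

For fixed $z$ and a group $G$, define

$$\Pi(y)=\prod_{j\in G}(y-u_j),\qquad Q_G(y)=\frac{\Pi(-1)-\Pi(y)}{1+y}.$$

The polynomial $Q_G$ has degree less than $|G|\le P$. Its coefficients are signed partial sums of the coefficients of $\Pi$, so their moduli are at most $\prod_{j\in G}(1+|u_j|)$. For $j\in G$, we have $\Pi(-1)/(1+u_j)=Q_G(u_j)$. Also $|\Pi(-1)|=\prod_{j\in G}|1+u_j|$.

Expanding $Q_G(u_j)$ in powers of $u_j$ therefore gives, on all of $\mathbb C$,

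$$|F|\le\prod_j(1+|u_j|)\Big(|g|+\sum_G\sum_{2P\le n<3P}|h_{G,n}|\Big).$$

Each of $g$ and the $h_{G,n}$ on the right is an exponential sum to which Lemma B.3 applies with $S_0=S$. Using (4), and $|u_j(x)|\le1$, we get

$$\|F\|_{5R}\le2^me^{5m\kappa R}\cdot2Ee^{10WR}\|g\|_r.$$

In the other direction, (4) and $|u_j(z_*)|\le1/2$ give $|F(z_*)|\ge2^{-m-1}\|g\|_r$.

Apply Jensen's formula to the discs about $z_*$ with radii $2R$ and $4R$. The smaller disc contains our interval, and the larger lies within $5R$ of $x$. The interval therefore contains at most $C(\log E+\kappa PR)$ zeros.

Summing over these intervals and adding the far zeros gives a total of at most

$$C\big(m^2P+m\log E+\kappa PmD\big)\le C\kappa m^2P\ell\le C\kappa m^3\log^2(\kappa m).$$

Finally, (1) has at most $2J$ nonconstant units. Rescaling $z$ makes their smallest absolute slope equal to $1$, which proves the statement about reversals and completes Theorem 2. ∎

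## C Proof of the bounds with a margin

Parametrize the path linearly by $z$, and discard benchmarks with $\Delta_j\equiv0$. Put

$$\tau_j(z)=\frac{\eta_{Aj}+\eta_{Bj}}2,\qquad h_j=\frac{|\eta_{Aj}-\eta_{Bj}|}2.$$

The number $h_j>0$ is constant. The function $\tau_j$ is a monotone polynomial of degree at most $q$, where $q=1$ in part 1 and $q=2$ in part 2. Direct calculation gives

$$|\Delta_j|=\frac{c_j\sinh h_j}{\cosh\tau_j+\cosh h_j}=c_j(1-e^{-2h_j})\,\sigma(h_j+\tau_j)\,\sigma(h_j-\tau_j).\tag{5}$$

### C.1 Total variation of the relative lead

Write $|\Delta_j|=T_j\rho_j$, where

$$T_j=c_j\tanh(h_j)\,e^{-(|\tau_j|-h_j)_+},\qquad \rho_j=\frac{e^{(|\tau_j|-h_j)_+}\cosh h_j}{\cosh\tau_j+\cosh h_j}.$$

As $|\tau_j|$ increases from $0$ to $h_j$, the factor $\rho_j$ decreases from a value below $1$ to $1/2$. It then increases towards $1+e^{-2h_j}$. Thus $\rho_j\in[1/2,2]$, and its total variation along the path is at most $4$.

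Let $\pi_j=T_j/\sum_iT_i$, and let $G_1,\dots,G_J$ be independent standard Gumbel variables. The Gumbel-max identity says that

$$I(z)=\arg\max_j\big(\log T_j(z)+G_j\big)$$

has law $\pi(z)$. Use the same $G_j$ for every $z$. For $z_0<\dots<z_N$, this coupling gives

$$\sum_k\|\pi(z_k)-\pi(z_{k-1})\|_1\le2\,\mathbb E\,\#\{k:I(z_k)\ne I(z_{k-1})\}.\tag{6}$$

Each function $\log T_j+G_j$ has at most three pieces: a polynomial of degree at most $q$ on an initial part of the path, a constant on a middle part, and a polynomial of degree at most $q$ on a final part. Almost surely, pieces from different benchmarks do not coincide identically.

Consider the upper envelope of the initial pieces. If two of them alternated on it at $q+3$ points, both would be defined at the first $q+2$ points. Their difference would then have at least $q+1$ sign changes, which is impossible. The envelope is therefore a Davenport–Schinzel sequence of order $q+1$. Its length is $O(K)$, where $K=J$ for $q=1$ and $K=J\alpha(J)$ for $q=2$ (Sharir and Agarwal, 1995).

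The same holds for the final pieces. The envelope of the constant pieces changes only at their at most $2J$ endpoints. Between consecutive breakpoints of these three envelopes, the overall maximum is a maximum of at most three quadratics, and it changes at most six times. Hence the right side of (6) is $O(K)$.

Now $L=U/V$, where

$$U=\sum_j\operatorname{sign}(\Delta_j)\,\pi_j\rho_j,\qquad V=\sum_j\pi_j\rho_j.$$

By (6) and the bounds on $\rho_j$, both $U$ and $V$ have total variation $O(K)$. Since $V\ge1/2$ and $|U|\le V$, so does $L$. Each $\varepsilon$-decisive reversal contributes at least $2\varepsilon$ to this variation. This proves part 2 and the bound $CJ/\varepsilon$ in part 1.

### C.2 Small margins

Let $q=1$ and $n=\lceil\log_2(4/\varepsilon)\rceil$. For $y\in[0,1]$, the polynomial

$$\sum_{k=0}^{n-1}\frac{(1-y)^k}{2^{k+1}}$$

approximates $1/(1+y)$ with relative error at most $2^{-n}$. Use it in $\sigma(v)=e^{\min(v,0)}/(1+e^{-|v|})$, for both logistic factors in (5). This approximates each $\Delta_j$ with relative error at most $\varepsilon/2$. The sum of the approximations therefore has the sign of $\Delta$ wherever $|L|\ge\varepsilon$.

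The points where a nonconstant $\tau_j$ equals $\pm h_j$ cut the line into at most $2J+1$ intervals. On each interval, the approximation to $\Delta_j$ is a Laurent polynomial in $e^{\tau_j}$ with $O(n)$ terms. The sum thus has $O(nJ)$ real exponential terms, and $O(nJ)$ sign changes by Descartes' rule. Adding over the intervals, with at most one further reversal at each cut, gives $O(J^2\log(2/\varepsilon))$.

### C.3 Attaining a linear number

For large $T$, the $j$th term of

$$H(z)=\sum_{j=1}^J(-1)^j\sigma'(z-jT)$$

accounts for a fraction tending to $1$ of the sum of absolute values at $z=jT$. Apply the last step of Appendix A to this $H$. The convergence there holds term by term, so for large $T$ and small $\tau$ the resulting two-skill law has $J-1$ reversals that are $\varepsilon$-decisive. This completes the proof of Theorem 4. ∎
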